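# A SHORT CONVERGENCE PROOF FOR SYNCHRONOUS ALTERNATING ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climent, Perea, Tortosa, and Zamora [Math. Comp. 73 (2004), 691–717] proposed two parallel nonstationary alternating methods for a nonsingular system $Ax=b$. Their convergence theorems cover three cases: a monotone matrix with weak nonnegative splittings of the first type; a monotone matrix with weak nonnegative splittings of the second type and weights that are scalar (first method) or commute with $A$ (second method); and a symmetric positive definite matrix with $P$-regular splittings and scalar weights. We give one short, self-contained proof for both methods in all three cases. The key observation for the second type is that a weight commuting with $A$ also commutes with the splittings. Commuting weights therefore suffice for the first method as well.

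## 1. Introduction

Consider the real linear system

$$Ax=b, \tag{1}$$

with $A$ nonsingular and solution $\xi$. A splitting $A=M-N$ defines the step

$$F(x)=M^{-1}(Nx+b), \tag{2}$$

which multiplies the error $x-\xi$ by $H=M^{-1}N$. Alternating methods compose such steps, and multisplitting methods take weighted averages of them.

O'Leary and White [8] introduce multisplittings, and Bru, Elsner, and Neumann [2] let the number of local steps vary in their Model A. Castel, Migallón, and Penadés [3] study nonstationary multisplitting methods for positive definite matrices. Benzi and Szyld [1] analyze the alternation of two splittings, and Climent and Perea [4] treat multisplittings of the second type. Climent, Perea, Tortosa, and Zamora [5] combine alternation and averaging in their Models 1 and 2. Their main result, Theorems 12 and 16 of [5], is the convergence of these models in the three cases listed in the abstract.

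The proof in [5] expands the iteration matrix of each model and adapts the proofs of five earlier theorems (Theorems 1, 4, 6, 7, and 8 there). Those rely on a lemma about infinite matrix products, on an auxiliary sequence of similar matrices, and on results of [2, 6, 12]. For the second type, one estimate also needs an argument that is not supplied; see Example 1. Later work on the second type, such as that of Shekhar and Sharma [11] on stationary sequential schemes, likewise expands an auxiliary iteration matrix.

Our aim is to replace this chain by two facts about a norm that depends only on $A$: each step contracts it, and averaging preserves the contraction. The estimates for a single step are classical in substance. The weighted maximum norm and the energy norm are the usual tools [2, 6, 9], weighted $\ell^1$ norms of iteration matrices are studied in [10], and the positive vectors we use occur in [5, Theorem 1]. The ingredient we have not found in earlier work is Lemma 1. It lets the second type be averaged by the same one-line argument as the positive definite case.

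Section 2 contains the definitions and this lemma. In Section 3 we prove the convergence theorem, using no other result on splittings. In Section 4 we recover the statements of [5] on induced splittings. We do not treat its comparison theorems or its variants that require sufficiently many local steps.

## 2. Preliminary results

Inequalities and absolute values of vectors and matrices are entrywise, and $\mathbf 1=(1,\dots,1)^T$. A nonsingular matrix $A$ is **monotone** if $A^{-1}\ge0$. A nonsingular matrix $X\ge0$ has no zero row or column, so

$$X\mathbf 1>0\quad\text{and}\quad \mathbf 1^TX>0. \tag{3}$$

**Definition 1.** A **splitting** is a representation $A=M-N$ with $M$ nonsingular. It is

- **weak nonnegative of the first type** if $M^{-1}\ge0$ and $M^{-1}N\ge0$;
- **weak nonnegative of the second type** if $M^{-1}\ge0$ and $NM^{-1}\ge0$;
- **$P$-regular** if $z^T(M^T+N)z>0$ for all $z\ne0$.

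**Definition 2.** **Weights** are diagonal matrices $E_1,\dots,E_p\ge0$ with sum $I$. They are **scalar** if each is a multiple of $I$.

For every splitting, substituting $N=M-A$ gives the standard identities (compare Woźnicki [12])

$$H=I-M^{-1}A,\qquad AH=NM^{-1}A,\qquad A^{-1}NM^{-1}=A^{-1}-M^{-1}. \tag{4}$$

**Lemma 1.** *Let $A$ be monotone and let $A=M-N$ be weak nonnegative of the second type. Every diagonal matrix $E$ that commutes with $A$ commutes with $H=M^{-1}N$.*

*Proof.* The matrix $E$ commutes with a matrix $X$ exactly when $X_{ij}=0$ for all $i,j$ with $E_{ii}\ne E_{jj}$. By hypothesis $A^{-1}$ has these zeros. So does $M^{-1}$, because $0\le M^{-1}\le A^{-1}$ by (4). Hence $E$ commutes with $M^{-1}$, and so with $I-M^{-1}A$. $\square$

## 3. Sequential and parallel alternating iterative methods

Let $F_{j,l}$ be the step (2) for a splitting $A=M_{j,l}-N_{j,l}$, where $1\le j\le q$ and $1\le l\le p$. Processor $l$ applies this step $\mu(j,k,l)$ times during global iteration $k$. With powers denoting composition, the two methods of [5] are the following.

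**Model 1:**
$$x^{(k+j/q)}=\sum_{l=1}^pE_{j,l}\,F_{j,l}^{\mu(j,k,l)}\big(x^{(k+(j-1)/q)}\big),\qquad j=1,\dots,q.$$

**Model 2:**
$$x^{(k+1)}=\sum_{l=1}^pE_l\,\big(F_{q,l}^{\mu(q,k,l)}\circ\dots\circ F_{1,l}^{\mu(1,k,l)}\big)\big(x^{(k)}\big).$$

Both are built from one operation, which we call a **stage**. In a stage, each processor applies finitely many steps (2) to the current vector, and the results $y_l$ are combined into $\sum_lE_ly_l$ with some weights. The stage is **full** if every processor makes at least one step. Since $\sum_lE_l=I$, a stage multiplies the error by

$$\sum_{l=1}^pE_lP_l, \tag{5}$$

where $P_l$ is the product of the matrices $H$ used by processor $l$, or $I$ if it makes no step.

**Theorem 1.** *Consider a sequence of stages whose steps come from a fixed finite set of splittings of $A$. The weights may change from stage to stage. Assume one of the following.*

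*(i) $A$ is monotone and the splittings are weak nonnegative of the first type.*

*(ii) $A$ is monotone, the splittings are weak nonnegative of the second type, and the weights commute with $A$.*

*(iii) $A$ is symmetric positive definite, the splittings are $P$-regular, and the weights are scalar.*

*Then there are a vector norm and a constant $\beta<1$ such that (5) has operator norm at most $1$ for every stage and at most $\beta$ for every full stage. In particular, if infinitely many stages are full, the iterates converge to $\xi$ from every initial vector.*

*Proof.* Put $u=A^{-1}\mathbf 1$ and define, in the three cases respectively,

$$\|x\|=\max_i\frac{|x_i|}{u_i},\qquad \|x\|=\mathbf 1^TA^{-1}|Ax|,\qquad \|x\|=(x^TAx)^{1/2}.$$

The first two are norms by (3). Let $\|x\|=1$.

*Each step contracts.* By (3) and (4), in cases (i) and (ii) respectively,

$$|Hx|\le Hu=u-M^{-1}\mathbf 1<u,$$

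$$\|Hx\|\le\mathbf 1^TA^{-1}NM^{-1}|Ax|=1-\mathbf 1^TM^{-1}|Ax|<1.$$

In case (iii) put $z=M^{-1}Ax\ne0$. Then $Hx=x-z$ and $Ax=Mz$, so

$$\|x\|^2-\|Hx\|^2=2z^TMz-z^TAz=z^T(M^T+N)z, \tag{6}$$

which is positive. Thus $\|Hx\|<1$ in every case. The unit sphere is compact and there are finitely many splittings, so $\beta=\max_H\|H\|<1$. Consequently, in (5), the number $\gamma=\max_l\|P_l\|$ is at most $1$, and at most $\beta$ if the stage is full.

*Averaging preserves the bound $\gamma$.* In case (i),

$$\Big|\sum_lE_lP_lx\Big|\le\sum_lE_l\,\gamma u=\gamma u.$$

In cases (ii) and (iii) we have $E_lP_l=P_lE_l$ and $\sum_l\|E_lx\|=\|x\|$. Both facts are clear for scalar weights. In case (ii) they follow from Lemma 1 and from $|AE_lx|=E_l|Ax|$. Therefore

$$\Big\|\sum_lE_lP_lx\Big\|=\Big\|\sum_lP_lE_lx\Big\|\le\gamma\sum_l\|E_lx\|=\gamma.$$

So (5) has norm at most $\gamma$. Once $m$ full stages have occurred, the norm of the error is at most $\beta^m$ times its initial value. $\square$

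**Corollary 1.** *Assume (i), (ii), or (iii). Suppose that all $\mu(j,k,l)\ge0$ and that, for infinitely many $k$, we have $\mu(j,k,l)\ge1$ for all $j$ and $l$. Then Models 1 and 2 converge to $\xi$ from every initial vector.*

*Proof.* A global iteration consists of $q$ stages in Model 1 and of one stage in Model 2. Infinitely many of these stages are full. $\square$

Corollary 1 contains Theorems 12 and 16 of [5], including their versions under the weaker conditions (35)–(36) of that paper. (The weights in its Theorem 16(iii) are scalar, as the discussion after that theorem specifies.) It also extends Theorem 12(ii) there from scalar to commuting weights. The choices $p=1$ and $q=1$ give the sequential method and Model A, that is, Theorems 1, 4, 6, 7, and 8 of [5].

The next example explains the role of Lemma 1. It also shows that the restrictions on the weights in (ii) and (iii) cannot simply be omitted, which for (iii) goes back to [8].

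**Example 1.** Let $E_1=\operatorname{diag}(1,0)$, $E_2=\operatorname{diag}(0,1)$, and

$$A=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad M_1=\begin{bmatrix}1&0\\-1&2\end{bmatrix},\qquad M_2=\begin{bmatrix}1&-1\\0&3/2\end{bmatrix}.$$

The matrix $A$, a block of the one in [5, Example 1], is monotone and symmetric positive definite. With $N_l=M_l-A$ we have $M_l^{-1}\ge0$ and

$$N_1M_1^{-1}=\begin{bmatrix}1/2&1/2\\0&0\end{bmatrix},\qquad N_2M_2^{-1}=\begin{bmatrix}0&0\\1&1/3\end{bmatrix}.$$

Also $M_1^T+N_1=\operatorname{diag}(1,2)$ and $M_2^T+N_2=I$. Both splittings are therefore of the second type and $P$-regular. Nevertheless,

$$\sum_lE_lM_l^{-1}N_l=\begin{bmatrix}0&1\\2/3&-1/3\end{bmatrix}$$

has the eigenvalue $-1$, so the method is not convergent.

Moreover, $S=\sum_lE_lN_lM_l^{-1}$ satisfies $S\mathbf 1\ge\mathbf 1$. Hence no $y>0$ and $\theta<1$ satisfy $y^TS\le\theta y^T$. The proof of [5, Theorem 7], on which Theorem 16(ii) there depends, asserts such an inequality by analogy with the sequential case and invokes $AE_l=E_lA$ only afterwards. The example shows that commutation is already needed for the inequality. Lemma 1 supplies the missing step by moving the weights to the right.

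## 4. Stationary iterative methods

A stationary method repeats a fixed finite list of stages. Its iteration matrix $T$ is a product of matrices (5). Following Lanzkron, Rose, and Szyld [7], we say that $T$ **induces** the splitting $A=B-C$ if $T=B^{-1}C$.

**Theorem 2.** *Assume (i), (ii), or (iii), and suppose that the list contains a full stage. Then $\rho(T)<1$ and $T$ induces a unique splitting. This splitting is, respectively, weak nonnegative of the first type, weak nonnegative of the second type, or $P$-regular.*

*Proof.* Theorem 1 gives $\rho(T)\le\|T\|<1$. The equation $T=B^{-1}(B-A)$ is equivalent to $B^{-1}=(I-T)A^{-1}$, which proves existence and uniqueness.

(i) The set of matrices $X\ge0$ with $XA^{-1}\le A^{-1}$ contains $I$ and, by (4), each $H$. It is closed under products and under weighted sums $\sum_lE_lX_l$, so it contains $T$. Thus $B^{-1}C\ge0$ and $B^{-1}\ge0$.

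(ii) The set of matrices $X\ge0$ with $A^{-1}X\le A^{-1}$ contains $I$ and, by (4), each $AHA^{-1}=NM^{-1}$. It is closed under products. Since the weights commute with $A$, it is also closed under weighted sums and contains $S=ATA^{-1}$. Thus $CB^{-1}=S\ge0$ and $B^{-1}=A^{-1}-A^{-1}S\ge0$.

(iii) Identity (6) holds for every splitting of $A$ and every $x$. Given $z\ne0$, apply it to $A=B-C$ with $x=A^{-1}Bz$. This yields $z^T(B^T+C)z=\|x\|^2-\|Tx\|^2>0$. $\square$

If the method is written as $x\mapsto Tx+Rb$, then $R=B^{-1}$, because $A^{-1}b$ is a fixed point for every $b$. Theorem 2 therefore contains Theorems 2, 5, 11, 14, and 18 of [5].
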